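\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cU}{\mathcal U}
\newcommand{\PATE}{\operatorname{PATE}}

\title{A Connectivity Threshold for Causal Inference under Interference and Nonparametric Factor Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An association between the exposure at one site and the outcome at another may reflect either a spillover or a shared unmeasured confounder. Factor confounding models separate the two by assuming linear confounding, Gaussian exposures, and enough negative controls to span the confounder. We determine how much interference can be tolerated without these assumptions. Outcomes are smooth, nonseparable functions of the exposures and an $M$-dimensional confounder, observed with independent noise of unknown distribution. The exposure mechanism is unrestricted apart from positivity. For any finite set of exposure vectors and any exposure mappings, we prove that all causal effects are generically identified if and only if $M$ is smaller than the partition connectivity of an explicit hypergraph. We compute this threshold in closed form for network interference. With $N\ge 2M+1$ sites and binary exposures, every regular network other than the complete one permits identification, even if each exposure affects all sites but one. For continuous exposures the network need not be known: if it is connected, it is enough to know that each exposure misses a different site. When the factor loadings are linear but vary with exposure, a least squares estimator attains the parametric rate.
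\end{abstract}

\section{Introduction}

Spatial observational studies face two difficulties at once. Exposures such as air pollution travel, so an intervention at one site can change outcomes at many others. Weather and economic conditions also move exposures and outcomes together over large regions, and are rarely measured in full. Each phenomenon can be mistaken for the other \citep{reich,papa}. An analyst therefore needs to know how much interference can be present before causal effects can no longer be recovered.

\citet{wufranks} address this question with a \emph{factor confounding} model, building on the partial identification results of \citet{kang}. In their model the exposures follow a Gaussian factor model, and the same $M$ factors enter the outcomes linearly and additively. The bias is then known up to an orthogonal matrix. It is point identified if, subject to rank conditions, $M$ outcomes each have at least $M$ exposures outside their interference neighborhoods. This condition is sufficient and is not claimed to be necessary. The model excludes binary exposures and effect modification by the confounder, and the authors leave nonlinear and non-Gaussian confounding open.

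Without some restriction on the outcomes, multiple exposures do not identify their own effects \citep{damour}. Most nonparametric remedies use negative controls or null treatments together with a completeness condition, which ordinarily calls for as many proxy dimensions as there are confounders \citep{miao18,miao23}. \citet{wu23} obtain such proxies from missing edges between treatments and outcomes, and \citet{faruque} develop a proximal method for spatiotemporal data. Other approaches take the confounder to be categorical or the model to be linear \citep{zhou,saha}, or assume that a substitute confounder can be computed from nearby exposures and covariates \citep{khot}.

The closest results concern linear factor models with missing entries. \citet{leiross} identify counterfactual means in short panels when all cohorts can be combined by repeatedly merging groups that share $M$ observed outcomes. The underlying problem of recovering a linear subspace from its coordinate projections has an exact combinatorial solution \citep{whiteley,pimentel}. In these results the unknown change of latent coordinates between two cohorts is a matrix. In a nonparametric model it is an arbitrary transformation, and we know of no necessary and sufficient condition for that case.

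\subsection{Contribution}

We give such a condition. To any finite set of exposure vectors and any exposure mappings we attach a number $\kappa$, which measures how well the vectors are tied together by the potential outcomes they share. Theorem~\ref{thm:main} shows that all effects are generically identified exactly when $M<\kappa$. It also determines which effects of switching from one exposure vector to another remain identified when $M\ge\kappa$. No exposure model, proxy or completeness condition is used, and $M$ need not be known.

The threshold is much more permissive than a count of negative controls would suggest. With binary exposures on a regular network of $N$ sites, $\kappa>N/2$ as soon as each exposure misses a single outcome (Corollary~\ref{cor:regular}). In the extreme case, no two exposure vectors share more than one potential outcome. For $M\ge2$, the condition of \citet{wufranks} then fails, and the algorithm of \citet{leiross} cannot make its first merge.

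For continuous exposures, Theorem~\ref{thm:network} shows that there is generically only one obstruction to identification, even when the network is unknown. As a consequence, the network can often be identified along with the effects. Our tools are a deconvolution argument of \citet{gassiat}, polynomial perturbations in the manner of \citet{sauer}, and, for the converse and the estimator, a theorem of \citet{whiteley}.

\section{Problem Setup}
\label{sec:setup}

At each time $t=1,\dots,T$ we observe an exposure vector $D_t\in\cD$ and outcomes $Y_t\in\R^N$ at $N$ sites. Identification concerns the common distribution of $(D_t,Y_t)$, so we drop the index $t$. All statements may be read conditionally on measured covariates. The set $\cD$ is finite, with at least two elements, except in Section~\ref{sec:unknown}. It need not contain every combination of site-level exposures.

Let $Y(d)$ be the vector of potential outcomes, with $Y=Y(D)$. Let $U$ be an unmeasured confounder taking values in an arbitrary standard Borel space.

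\begin{assumption}[Latent unconfoundedness]\label{a:unc}
There is a measurable response function $g=(g_1,\dots,g_N)$ such that $\E[Y(d)\mid D,U]=g(d,U)$ for all $d\in\cD$.
\end{assumption}

\begin{assumption}[Latent positivity]\label{a:pos}
The conditional mass function or density of $D$ satisfies $p(d\mid u)>0$ for all $d$ and $u$.
\end{assumption}

\begin{assumption}[Partial interference]\label{a:int}
For given exposure mappings $f_1,\dots,f_N$, we have $g_i(d,\cdot)=g_i(d',\cdot)$ whenever $f_i(d)=f_i(d')$.
\end{assumption}

\noindent Exposure mappings are as in \citet{aronow}. A \emph{network} $\cN=(\cN_1,\dots,\cN_N)$ is the case $f_i(d)=(d_j)_{j\in\cN_i}$, and we say that exposure $j$ \emph{misses} outcome $i$ if $j\notin\cN_i$. Our estimands are the vectors
\[
\PATE(d,d')=\E[Y(d)-Y(d')],\qquad \tau(d,d')=\E[Y(d)-Y(d')\mid D=d'].
\]
The first covers direct, spillover and total effects. The second is the effect of switching to $d$ on the occasions when $d'$ occurs. Since the joint law of $(D,U)$ is otherwise free, the confounder may depend on earlier exposures. In that case the estimands are effects of the current exposure.

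\section{Nonparametric Factor Confounding}

We state the model in Section~\ref{sec:model} and the main theorem in Section~\ref{sec:ident}. Section~\ref{sec:space} evaluates the threshold for spatial and temporal interference, Section~\ref{sec:unknown} treats unknown networks, and Section~\ref{sec:est} gives an estimator. Proofs are in the appendix.

\subsection{Model Specification}
\label{sec:model}

We retain the premise that residual dependence between sites is due to the confounder, and that the confounder is shared by several sites.

\begin{assumption}[Factor confounding]\label{a:fac}
Write $Y=g(D,U)+\varepsilon$. For almost every $d$, conditionally on $D=d$:
\begin{itemize}
\item[(i)] $U,\varepsilon_1,\dots,\varepsilon_N$ are mutually independent, and each $\varepsilon_i$ has mean zero;
\item[(ii)] the signal $Z=g(d,U)$ is bounded, and any $n_0=N-1$ of its coordinates determine it almost surely.
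\end{itemize}
\end{assumption}

\noindent The noise distributions are unknown and may depend on $d$ in any way. Part (ii) is a nonlinear counterpart of the row deletion condition of \citet{anderson}. To allow Gaussian tails, it may be replaced throughout by
\begin{itemize}
\item[(ii$'$)] $\E[e^{c\|Z\|^2}\mid D=d]<\infty$ for some $c>0$, and any $n_0=\lfloor (N-1)/2\rfloor$ coordinates determine $Z$ almost surely.
\end{itemize}

A \emph{model} is any specification satisfying Assumptions~\ref{a:unc}--\ref{a:fac}. Two models are \emph{equivalent} if they give the same law of $(D,Y)$. A quantity is \emph{identified} at a model if it has the same value in every equivalent model. Competing models are thus not required to be smooth or to have any particular latent dimension.

\begin{proposition}[Removing the noise]\label{prop:decon}
For almost every $d$, the law of $g(d,U)$ given $D=d$ is identified.
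\end{proposition}

\noindent This adapts Theorem~1 of \citet{gassiat}. For each exposure vector it reveals a distribution on a surface in $\R^N$. It does not reveal which points on different surfaces belong to the same value of $U$, and causal effects depend on that correspondence.

We next say what \emph{generic} means. Call $h=(i,f_i(d))$ a \emph{cell}, and write $g_h(u)=g_i(d,u)$. Cells index the distinct mean potential outcomes. Fix $M\ge1$, a nonempty bounded open set $\cU\subset\R^M$, any smooth baseline functions $g^0_h:\cU\to\R$, and a degree $k\ge2|\cD|$. Put
\begin{equation}\label{eq:perturb}
g_h^\theta=g_h^0+q_h,
\end{equation}
where the $q_h$ are polynomials of degree at most $k$ and $\theta$ lists all their coefficients. A \emph{$\theta$-model} is any model with response $g^\theta$ in which $U$ has a positive density on $\cU$. A quantity is \emph{generically identified} if, for Lebesgue almost every $\theta$, it is identified at every $\theta$-model.

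The baseline is arbitrary and unknown to the analyst, so \eqref{eq:perturb} is not a parametric restriction. It is the usual way to speak of almost every smooth function \citep{sauer}. Boundedness of $\cU$ is only a choice of coordinates. We assume $n_0\ge M+1$ in both theorems, which under (ii) means $N\ge M+2$. For almost every $\theta$, the requirement that $n_0$ coordinates determine the signal then holds automatically.

\subsection{Identification under Nonparametric Factor Confounding}
\label{sec:ident}

For $V\subseteq\cD$, let $H(V)=\{(i,f_i(d)):d\in V,\ 1\le i\le N\}$ be the set of cells that $V$ reveals. For a family $\cQ$ of disjoint nonempty subsets of $\cD$, let $n_h$ be the number of members that reveal $h$, and define the overlap
\begin{equation}\label{eq:r}
r(\cQ)=\sum_h(n_h-1)_+=\sum_{W\in\cQ}|H(W)|-\Bigl|H\Bigl(\bigcup_{W\in\cQ}W\Bigr)\Bigr|.
\end{equation}
The \emph{connectivity} of $V$ is
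\begin{equation}\label{eq:kappa}
\kappa(V)=\min\Bigl\{\frac{r(\cQ)}{|\cQ|-1}:\ \cQ\text{ is a partition of }V\text{ with }|\cQ|\ge2\Bigr\},
\end{equation}
with $\kappa(V)=\infty$ for a single point. We write $\kappa=\kappa(\cD)$. This is the weak partition connectivity \citep{frank} of the hypergraph whose vertices are exposure vectors and whose edges are cells. It depends only on $\cD$ and the exposure mappings.

For $\lambda\ge0$, the maximal sets $V$ with $\kappa(V)>\lambda$ form a partition of $\cD$ (Lemma~\ref{lem:comp}). We call them the \emph{$\lambda$-components}.

\begin{theorem}\label{thm:main}
Let $\cD$ be finite and $n_0\ge M+1$. For every baseline $g^0$ the following hold.
\begin{itemize}
\item[(a)] For almost every $\theta$, at every $\theta$-model and for every $M$-component $V$, the joint law of $D$ and $(g(d,U))_{d\in V}$ given $D\in V$ is identified.
\item[(b)] If $M\ge\kappa$, then for almost every $\theta$ in a nonempty open set, at every $\theta$-model, neither $\tau(d,d')$ nor $\PATE(d,d')$ is identified for any $d,d'$ in different $M$-components.
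\item[(c)] If $M>\kappa$, then for almost every $\theta$, at every $\theta$-model, some $\PATE(d,d')$ is not identified.
\end{itemize}
Hence $\tau(d,d')$ is generically identified if and only if $d$ and $d'$ lie in the same $M$-component, and all average treatment effects are generically identified if and only if $M<\kappa$.
\end{theorem}

\noindent When $M<\kappa$, part (a) identifies the whole distribution of the heterogeneous effects $g(d,U)-g(d',U)$. The competing models in (b) and (c) are smooth and have an $M$-dimensional confounder, so knowing $M$ would not change the threshold.

The idea is as follows. By Proposition~\ref{prop:decon}, each latent state of a competing model selects a point $g(d,\phi_d)$ on the true surface for every $d$. The competitor is correct if $\phi_d$ does not depend on $d$. Otherwise the level sets of $\phi$ form a partition $\cQ$, and partial interference imposes $r(\cQ)$ equations on $M|\cQ|$ unknowns. Such false selections may exist. By positivity, however, a competitor needs an $M$-dimensional family of them, which requires $M|\cQ|-r(\cQ)\ge M$.

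\subsection{Spatial versus Temporal Interference}
\label{sec:space}

For networks, the minimum over all partitions in \eqref{eq:kappa} reduces to a minimum over sets of exposures.

\begin{proposition}[Network formula]\label{prop:formula}
Let $\cD=\{1,\dots,L\}^K$ with $L\ge2$, and let $\cN_1,\dots,\cN_N\subseteq\{1,\dots,K\}$ be any network. Then
\begin{equation}\label{eq:formula}
\kappa=\min_{\emptyset\ne S\subseteq\{1,\dots,K\}}\ \frac{\sum_{i=1}^N\bigl(L^{|\cN_i\cup S|}-L^{|\cN_i|}\bigr)}{L^{|S|}-1}.
\end{equation}
\end{proposition}

\begin{corollary}[Regular networks]\label{cor:regular}
Suppose also that $K=N$, that every neighborhood has $s$ elements, and that every exposure belongs to $s$ neighborhoods, where $s<N$. Then
\[
\kappa=N\,\frac{L^N-L^s}{L^N-1}>\frac N2 .
\]
In particular, under Assumption~\ref{a:fac}(ii), all effects are generically identified whenever $N\ge2M+1$.
\end{corollary}

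\noindent The inequality $N\ge2M+1$ is already implied by the factor identifiability assumption of \citet{wufranks}. Among regular networks of that size, only complete interference, for which $\kappa=0$, prevents generic identification.

Temporal interference behaves differently. Let the index $i$ denote periods, with replication over locations. Suppose that $P$ outcomes precede all exposures, and that each later outcome depends on all exposures up to its own date. Each early outcome contributes exactly $1$ to the ratio in \eqref{eq:formula}, and no later outcome contributes when $S=\{1\}$. Thus $\kappa=P$, and one needs more pre-treatment periods than confounders, however long the panel is. With nested neighborhoods, the familiar count of negative controls is necessary. With neighborhoods that cross, as spatial ones do, it can be far from necessary.

\subsection{Continuous Exposures and Unknown Networks}
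\label{sec:unknown}

Now let $\cD\subset\R^N$ be a compact box with nonempty interior, and let $\cN$ be the true network. In this section all models have responses that are continuously differentiable in $d$. We take $g^0$ smooth on $\R^N\times\R^M$ and consistent with $\cN$. We form $g_i^\theta$ by adding to $g_i^0$ a polynomial in $(d_{\cN_i},u)$ of degree at most $k$, where $k\ge(M+2)^{M+1}$.

Let $\Theta$ be the set of $\theta$ for which $g^\theta(d,\cdot)$ is an injective immersion on $\overline\cU$ for every $d\in\cD$. This condition is the nonlinear version of a loading matrix of full rank. The set $\Theta$ is open, and it is nonempty because one may add a large linear term of full rank.

A competing model may have a different network $\cA$. A \emph{bottleneck} for $(\cN,\cA)$ is a nonempty set $S$ of exposures and a set $I$ of at most $M$ outcomes such that
\begin{equation}\label{eq:bottle}
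\cN_i\subseteq S\ \text{ for all } i\in I,\qquad S\subseteq\cA_i\ \text{ for all } i\notin I.
\end{equation}

\begin{theorem}\label{thm:network}
\begin{itemize}
\item[(a)] For almost every $\theta\in\Theta$, the following holds at every $\theta$-model and for every network $\cA$. If $(\cN,\cA)$ has no bottleneck, then every equivalent model with network $\cA$ gives the same joint law of $D$ and the random function $g(\cdot,U)$.
\item[(b)] Conversely, let $\theta\in\Theta$, let $i\in\cN_i\subseteq\cA_i$ for all $i$, and let $(S,I)$ be a bottleneck. Suppose that, for some $u^0\in\cU$, the matrix $\nabla_ug^\theta_I(d,u^0)$ has rank $|I|$ for all $d\in\cD$. Then every $\theta$-model is equivalent to a model with network $\cA$ in which some average treatment effect is different.
\end{itemize}
\end{theorem}

\noindent The rank condition in (b) holds on a nonempty open subset of $\Theta$, again by adding a large linear term. For a working network that contains the true one, with each site in its own neighborhood, the absence of a bottleneck is therefore necessary and sufficient for generic identification.

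\begin{corollary}\label{cor:network}
Suppose $i\in\cN_i$ for all $i$. For almost every $\theta\in\Theta$, the following hold at every $\theta$-model.
\begin{itemize}
\item[(a)] If the network is known and symmetric, all effects are identified if and only if every exposure misses at least one outcome.
\item[(b)] Suppose it is known only that there is some permutation $\omega$ of the sites such that each exposure $j$ misses outcome $\omega(j)$. If every nonempty set of at most $M$ sites receives a spillover from outside that set, then the network and all effects are identified.
\end{itemize}
\end{corollary}

\noindent Every connected symmetric network satisfies the spillover condition in (b). The analyst needs to know neither $\omega$ nor $M$, and does not have to name any negative control.

\subsection{Estimation}
\label{sec:est}

Return to finite $\cD$ and suppose $g_h(u)=\alpha_h+\gamma_h^\top u$ with $M$ known. This extends the outcome model of \citet{wufranks} by letting the loadings vary with exposure. Let $\bar Y_d$ and $\widehat C_d$ be the sample mean and covariance of $Y_t$ over the times with $D_t=d$. Let $J_d$ be the matrix that extracts the $N$ cells revealed by $d$ from a vector indexed by cells.

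\begin{itemize}
\item[I.] For each $i$, fix disjoint sets $A,B$ of $M$ sites other than $i$. Replace the $i$th diagonal entry of $C=\widehat C_d$ by $C_{iB}C_{AB}^{-1}C_{Ai}$. Let $\widehat Q_d$ project onto the eigenvectors of the $N-M$ smallest eigenvalues of the resulting matrix.
\item[II.] For each $d'$, let $\widehat\mu^{d'}$ minimize $\sum_d\|\widehat Q_d(J_d\mu-\bar Y_d)\|^2$ subject to $J_{d'}\mu=\bar Y_{d'}$.
\item[III.] Estimate $\E[Y(d)]$ by $T^{-1}\sum_tJ_d\widehat\mu^{D_t}$.
\end{itemize}

\noindent Up to scale, the quadratic form in Step II is the aggregated projection matrix of \citet{leiross}. Whiteley's theorem shows that it remains usable beyond their merging condition.

\begin{proposition}\label{prop:est}
Suppose Assumptions~\ref{a:unc}--\ref{a:int} and \ref{a:fac}(i) hold, $N\ge2M+1$ and $M\le\kappa$. Let the observations be i.i.d.\ with finite fourth moments, and let each $\operatorname{Cov}(U\mid D=d)$ be nonsingular. For almost every $(\gamma_h)$, the estimator of $(\E[Y(d)])_{d\in\cD}$ is $\sqrt T$-consistent and asymptotically normal.
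\end{proposition}

\section{An Example with Four Sites}

Place four sites on a ring, with binary exposures and a two-dimensional confounder. Each outcome depends on its own exposure and on both adjacent ones, so each exposure misses only the opposite site. There are $16$ exposure vectors and $32$ cells. Each cell is shared by two vectors that differ in one coordinate, so the hypergraph is the four-dimensional cube. Corollary~\ref{cor:regular} gives $\kappa=32/15>2$. All effects are generically identified, including that of exposing all sites rather than none, although these two exposure vectors share no cell.

No comparison of two exposure vectors could give this result, since each pair has connectivity at most $1$. The extra information comes from effect modification. The outcome opposite site $j$ measures a different function of $U$ at each of the eight settings of the other exposures, so it can act as eight negative controls. Those settings are themselves confounded, and no exposure can be dealt with first. Theorem~\ref{thm:main} shows that the circular system still determines the effects.

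Some such variation is essential. Suppose $g_i(d,u)=\alpha_i(d)+\gamma_i^\top u$ with $U$ supported on $\R^2$. Choose $v\ne0$ orthogonal to the loading of the site opposite $j$. Replacing $U$ by $U-vD_j$ and $\alpha_i(d)$ by $\alpha_i(d)+\gamma_i^\top vd_j$ preserves the data and the network but changes the effects. Exactly additive models thus belong to the exceptional set in this example.

\section{Discussion}

Under nonparametric factor confounding, generic identification with discrete exposures is decided by one combinatorial quantity. What matters is how the exclusion restrictions fit together across exposure vectors, and a single restriction per exposure can suffice. The positive results use the noise assumption only through Proposition~\ref{prop:decon}. They therefore also cover conditionally independent Poisson counts with means $g_i(D,U)$, whose generating function determines the law of the signal.

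The results have limits. They are generic, so they do not subsume the theorem of \citet{wufranks}, which treats an exactly additive model with the help of an exposure model. In dense networks we expect estimates to be imprecise near additivity. Genericity in Theorem~\ref{thm:main} refers to the true exposure mappings, and deliberately enlarged neighborhoods are covered only by Theorem~\ref{thm:network}. Finally, we prove a rate only for linear loadings and a fixed set of exposure vectors, each observed repeatedly. Rates for nonlinear responses, and methods for large networks, remain open.

\appendix
\section{Proofs}

Tildes mark the objects of a competing model, and we write $g$ for $g^\theta$.

\subsection*{Preliminary Results}

Polynomials of degree at most $k$ take arbitrary values at any $k+1$ distinct points. They take arbitrary values and gradients at any $c$ distinct points $u_1,\dots,u_c$ when $k\ge2c-1$, as one sees by multiplying $\prod_{b\ne a}\|u-u_b\|^2$ by affine functions. We combine these facts with the standard parametric transversality lemma.

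\begin{lemma}\label{lem:sard}
Let $\Omega\subseteq\R^n$ be open and let $F(\theta,x)=a(x)+B(x)\theta\in\R^r$ be smooth, with $B(x)$ of rank $r$ for all $x\in\Omega$. For almost every $\theta$, the set $\{x\in\Omega:F(\theta,x)=0\}$ is empty or a submanifold of dimension $n-r$. In particular it is empty if $r>n$.
\end{lemma}

\begin{proof}
The set $F^{-1}(0)$ is a manifold. By Sard's theorem, almost every $\theta$ is a regular value of its projection onto the $\theta$ coordinates. For such $\theta$, zero is a regular value of $F(\theta,\cdot)$.
\end{proof}

The next lemma belongs to the theory of principal partitions \citep{narayanan}. We include its short proof.

\begin{lemma}\label{lem:comp}
For $\lambda\ge0$, the maximal sets $V\subseteq\cD$ with $\kappa(V)>\lambda$ form a partition $\cP$ of $\cD$, and
\begin{equation}\label{eq:sparse}
r(\cQ)\le\lambda(|\cQ|-1)\quad\text{for every nonempty }\cQ\subseteq\cP.
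\end{equation}
\end{lemma}

\begin{proof}
Put $\Delta(\cQ)=\lambda(|\cQ|-1)-r(\cQ)$. If $\cP'$ arises from a partition $\cP$ by merging the blocks in $\cQ\subseteq\cP$, then \eqref{eq:r} gives $\Delta(\cP)=\Delta(\cP')+\Delta(\cQ)$. Among the partitions of $\cD$ that maximize $\Delta$, choose $\cP$ with the most blocks. Merging cannot increase $\Delta$, which gives \eqref{eq:sparse}. Splitting a block strictly decreases $\Delta$, so every block has connectivity above $\lambda$.

Suppose a set $V$ meets exactly the blocks in $\cQ\subseteq\cP$, with $|\cQ|\ge2$. Their intersections with $V$ form a partition of $V$ with overlap at most $r(\cQ)$. Hence $\kappa(V)\le\lambda$ by \eqref{eq:sparse}. The blocks of $\cP$ are therefore exactly the maximal sets.
\end{proof}

We also use the following published result, known as the picture theorem.

\begin{lemma}[\citealp{whiteley}]\label{lem:whiteley}
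Let $E$ be a finite set of pairs $(h,W)$, and consider the linear equations
\begin{equation}\label{eq:inc}
\gamma_h^\top v_W=y_h,\qquad (h,W)\in E,
\end{equation}
in unknowns $v_W\in\R^M$ and $y_h\in\R$. For all $(\gamma_h)$ outside the zero set of a nonzero polynomial, the equations are linearly independent if and only if every nonempty $E'\subseteq E$ satisfies $|E'|\le a+M(b-1)$, where $a$ and $b$ count the distinct $h$ and the distinct $W$ appearing in $E'$.
\end{lemma}

\subsection*{Proof of Proposition~\ref{prop:decon}}

\begin{proof}
Condition on $D=d$. The characteristic functions $\Phi,\widetilde\Phi$ of the two signals are entire. So are their marginals $\Phi_i,\widetilde\Phi_i$, which have order at most $1$ under (ii) and at most $2$ under (ii$'$). The characteristic functions of the noise vectors factor over sites and do not vanish near zero. Comparing the joint and marginal laws of $Y$ therefore gives
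\[
\Phi(z)\prod_i\widetilde\Phi_i(z_i)=\widetilde\Phi(z)\prod_i\Phi_i(z_i)
\]
for real $z$ near zero, and hence on $\mathbb C^N$. Thus $\Phi=\widetilde\Phi\prod_i\rho_i(z_i)$, where $\rho_i=\Phi_i/\widetilde\Phi_i$ is meromorphic.

If $\rho_i(\zeta)=0$, then $\Phi$ vanishes on the hyperplane $z_i=\zeta$. But $Z_i=b(Z_{-i})$ almost surely for some function $b$. On that hyperplane, $\Phi$ is therefore the Fourier transform of the nonzero finite complex measure $e^{\mathrm i\zeta b(x)}P_{Z_{-i}}(dx)$, a contradiction. So $\rho_i$ has no zeros, and by symmetry it has no poles.

Hence $\Phi_i$ and $\widetilde\Phi_i$ have the same zeros, with multiplicity. By Hadamard's factorization theorem, $\rho_i$ is the exponential of a polynomial of degree at most $1$ under (ii), or at most $2$ under (ii$'$). Both signals have the same mean as $Y$, so $\rho_i(z)=\exp(-c_iz^2/2)$ with $c_i=\operatorname{Var}Z_i-\operatorname{Var}\widetilde Z_i$. Under (ii), $c_i=0$ and the proof is complete.

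Under (ii$'$), let $A=\{i:c_i>0\}$ and $B=\{i:c_i<0\}$. By symmetry assume $|B|\le|A|$, so that $|B|\le N/2$. Suppose $i\in A$. The vector $Z_{B^c}$ is distributed as $\widetilde Z_{B^c}$ plus independent Gaussian variables with variances $c_l$, $l\in B^c$. Thus $Z_i$ is not determined by the other coordinates in $B^c$. There are at least $\lceil N/2\rceil-1=n_0$ of them, a contradiction. So $A=B=\emptyset$ and $\Phi=\widetilde\Phi$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
For a family $\cQ$ of disjoint nonempty subsets of $\cD$, consider the following equations in $(u_W)_{W\in\cQ}\in\cU^{|\cQ|}$:
\begin{equation}\label{eq:glue}
g_h(u_W)=g_h(u_{W'})\quad\text{whenever }h\in H(W)\cap H(W').
\end{equation}
For each revealed cell, fix one member $W(h)$ that reveals it and compare the others with that member. This expresses \eqref{eq:glue} as $r(\cQ)$ equations.

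\textbf{Step 1 (Exceptional confounder values).}
Fix $d$ and a set $A$ of $M+1$ sites, and consider $g_A(d,u)=g_A(d,u')$ on the open set $u\ne u'$. Each cell has its own polynomial, so interpolation gives the rank condition of Lemma~\ref{lem:sard}. For almost every $\theta$, the solutions form a manifold of dimension at most $M-1$.

Next let $\cQ$ be a partition of an $M$-component into at least two blocks. Consider \eqref{eq:glue} on the open set where the $u_W$ are pairwise distinct. Lemma~\ref{lem:sard} applies for the same reason. For almost every $\theta$, the solutions form a manifold of dimension at most $M|\cQ|-r(\cQ)<M$.

There are finitely many such manifolds. Fix $\theta$ outside all the exceptional sets. The projection of each manifold onto any one factor $\cU$ is $\sigma$-compact and Lebesgue null. Let $\cU_0$ be the Borel set of full measure left after removing all these projections. If $u\in\cU_0$, no other point of $\cU$ has the same value of $g_A(d,\cdot)$. In particular, any $n_0\ge M+1$ coordinates determine the signal almost surely. By the Lusin--Souslin theorem, $g(d,\cU_0)$ is Borel and $g(d,\cdot)$ has a Borel inverse on it.

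\textbf{Step 2 (Proof of (a)).}
Take any equivalent model. By Proposition~\ref{prop:decon}, $\tilde g(d,\tilde U)\in g(d,\cU_0)$ almost surely given $D=d$. Since $\tilde p(d\mid\tilde U)>0$, the same holds almost surely without conditioning. There are therefore random variables $\phi_d\in\cU_0$ with
\[
\tilde g(d,\tilde U)=g(d,\phi_d)\quad\text{for all }d\in\cD,
\]
almost surely. Assumption~\ref{a:int} for the competing model gives $g_h(\phi_d)=g_h(\phi_{d'})$ whenever $d$ and $d'$ both reveal $h$.

Fix a component $V$ and a realization of $\tilde U$. Let $\cQ$ be the partition of $V$ into level sets of $d\mapsto\phi_d$. The values of $\phi$ on these sets are distinct and solve \eqref{eq:glue}. If $|\cQ|\ge2$, they were removed in Step~1, contrary to $\phi_d\in\cU_0$. So $\phi_d$ has a common value $\phi$ on $V$.

For $d'\in V$, Proposition~\ref{prop:decon} shows that $\phi=\phi_{d'}$ has the same law given $D=d'$ as $U$ has. Hence $(\tilde g(d,\tilde U))_{d\in V}=(g(d,\phi))_{d\in V}$ has the true conditional law given $D=d'$. This proves (a).

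\textbf{Step 3 (A family of false solutions).}
Let $M\ge\kappa$. The partition $\cP$ into $M$-components then has $c\ge2$ blocks. Take $E=\{(h,W):W\in\cP,\ h\in H(W)\}$ in Lemma~\ref{lem:whiteley}. If a nonempty $E'\subseteq E$ involves $a$ cells and the blocks in $\cQ$, then
\[
|E'|-a\le r(\cQ)\le M(|\cQ|-1)
\]
by \eqref{eq:sparse}. So the equations \eqref{eq:inc} are independent for almost every $(\gamma_h)$. Eliminating the $y_h$ shows that the $r(\cP)$ equations $\gamma_h^\top(v_W-v_{W(h)})=0$ are also independent. Call such $(\gamma_h)$ good.

Let $\Sigma\subseteq\cU^c$ be the solution set of \eqref{eq:glue} for $\cP$, now allowing coordinates to coincide. Call a point of $\Sigma$ \emph{regular} if the Jacobian of the $r(\cP)$ equations has full row rank there and its kernel projects onto each factor $\R^M$. This is an open condition. Near a regular point, $\Sigma$ is a manifold of dimension $Mc-r(\cP)$ and each projection $\Sigma\to\cU$ is a submersion. A point of $\Sigma$ at which $\nabla g_h(u_W)=\gamma_h$ for all $h$ and $W$, with $(\gamma_h)$ good, is regular, because the kernel contains every vector $(v,\dots,v)$.

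For (b), choose distinct points $u_W\in\cU$ and a good $(\gamma_h)$. Since $k\ge2c-1$, there is a $\theta^*$ with $g_h(u_W)=0$ and $\nabla g_h(u_W)=\gamma_h$ for all $h$ and $W$. By the implicit function theorem, every $\theta$ near $\theta^*$ has a regular point with pairwise distinct coordinates.

For (c), fix $u^0\in\cU$. For almost every $\theta$, the gradients $\nabla g_h(u^0)$ are good, so $(u^0,\dots,u^0)$ is regular. Since $M>\kappa$, the maximum of $\Delta$ in the proof of Lemma~\ref{lem:comp}, with $\lambda=M$, is positive. Thus $Mc-r(\cP)>M$. The diagonal has dimension $M$, so some nearby regular point has two unequal coordinates.

\textbf{Step 4 (Construction of an equivalent model).}
It remains to prove the following for $\theta$ as in Step~1. If a regular point has $u_V\ne u_{V'}$, and $d\in V$, $d'\in V'$, then $\tau(d,d')$ and $\PATE(d,d')$ are not identified.

Submersions are open maps, so we may move the point slightly to make $u_V\in\cU_0$. Then $g_i(d,u_V)\ne g_i(d,u_{V'})$ for some site $i$. In the tangent space of $\Sigma$ at this point, choose an $M$-dimensional subspace complementary to the kernels of all $c$ projections. Parametrize a small submanifold of $\Sigma$ tangent to it by a smooth map $(\psi_W)_{W\in\cP}$, defined on an open ball $\cB\subset\R^M$ at positive distance from $\cU$. If the submanifold is small enough, each $\psi_W$ is a diffeomorphism onto its image, and
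\[
\delta(b)=g_i(d,\psi_V(b))-g_i(d,\psi_{V'}(b))
\]
is bounded and has a constant nonzero sign on $\cB$. Write $\psi_e=\psi_W$ for each exposure vector $e\in W$.

Let $\pi(e,u)>0$ be the joint density of $(D,U)$, and put
\[
\sigma(b)=\min_{e\in\cD}\ \pi(e,\psi_e(b))\,|\det\nabla\psi_e(b)|.
\]
This function is positive and integrable on $\cB$. The image of $\sigma(b)\,db$ under $\psi_e$ has a density $\sigma_e\le\pi(e,\cdot)$. For any numbers $\eta_e\in(0,1)$, define a model with latent space $\cU\cup\cB$ by
\[
\begin{aligned}
\tilde g(e,u)&=g(e,u), & \tilde\pi(e,u)&=\pi(e,u)-\eta_e\sigma_e(u), && u\in\cU,\\
\tilde g(e,b)&=g(e,\psi_e(b)), & \tilde\pi(e,b)&=\eta_e\sigma(b), && b\in\cB.
\end{aligned}
\]
Given $D$, draw $\varepsilon$ from its original law, independently of $\tilde U$, and set $\tilde Y(e)=\tilde g(e,\tilde U)+\varepsilon$. The density $\tilde\pi$ is positive, and Assumption~\ref{a:int} holds by \eqref{eq:glue}. For each $e$, the mass removed from $\cU$ has been placed on points of $\cB$ with the same signal. So the joint law of the exposure and the signal is unchanged. The new model therefore satisfies Assumptions~\ref{a:unc}--\ref{a:fac} and is equivalent to the original one.

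The quantity $\E[\{\tilde Y_i(d)-\tilde Y_i(d')\}\mathbf 1\{D=e\}]$ depends on $\eta$ only through $\eta_e$. For $e=d'$, it differs from its true value by
\[
\eta_{d'}\int_{\cB}\delta(b)\sigma(b)\,db\ne0.
\]
Varying $\eta_{d'}$ alone thus moves the $i$th coordinates of both $\tau(d,d')$ and $\PATE(d,d')$ over an interval. This proves (b) and (c).
\end{proof}

\subsection*{Proofs of Proposition~\ref{prop:formula} and Corollary~\ref{cor:regular}}

\begin{proof}[Proof of Proposition~\ref{prop:formula}]
Let $\cP_S$ partition $\cD$ according to the value of $d_S$. It has $L^{|S|}$ blocks, each revealing $\sum_iL^{|\cN_i\setminus S|}$ cells. By \eqref{eq:r}, the ratio in \eqref{eq:formula} equals $r(\cP_S)/(|\cP_S|-1)$, so it is at least $\kappa$.

For the reverse inequality, apply Lemma~\ref{lem:comp} with $\lambda=\kappa$. The resulting partition $\cP$ has at least two blocks and satisfies $r(\cP)\le\kappa(|\cP|-1)$. Permuting the levels of any one exposure preserves the connectivity of all sets, so it preserves $\cP$. Write $d\sim d'$ for membership in the same block.

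Suppose $L\ge3$, and let $d\sim d'$ with $d_j\ne d_j'$. Exchanging level $d_j'$ with a third level fixes $d$ and sends $d'$ to some $d''$. Then $d'\sim d''$, and these two vectors differ only in coordinate $j$. By symmetry, any two vectors that differ only in coordinate $j$ lie in the same block. Hence $\cP=\cP_S$, where $S$ is the set of coordinates that are constant on every block.

Suppose $L=2$, and identify $\cD$ with $\mathbb F_2^K$. By translation invariance, the blocks are the cosets of a proper subspace $\mathcal C$. Choose $S\ne\emptyset$ such that $\mathcal C$ projects bijectively onto the coordinates outside $S$. There are $2^{|S|}$ cosets, and on each of them $d_{\cN_i}$ takes at least $2^{|\cN_i\setminus S|}$ values. Hence $|\cP_S|=|\cP|$ and $r(\cP_S)\le r(\cP)$.

In both cases, some nonempty $S$ gives a ratio of at most $\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regular}]
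Put $\beta=1-s/N\in(0,1]$ and $x=L^{|S|}$. By regularity, the average of $|S\setminus\cN_i|$ over $i$ is $\beta|S|$. Jensen's inequality bounds the ratio in \eqref{eq:formula} below by $NL^s(x^\beta-1)/(x-1)$, with equality when $|S|=N$. Since $x^\beta$ is concave, this bound is nonincreasing in $x$. The minimum is therefore attained at $|S|=N$, which gives the formula. Finally, $(L^N-L^s)/(L^N-1)>1-1/L\ge1/2$, and $N\ge2M+1$ implies $N\ge M+2$.
\end{proof}

\subsection*{Proofs of Theorem~\ref{thm:network} and Corollary~\ref{cor:network}}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
\textbf{Step 1 (Reduction to one response curve).}
Take an equivalent model with network $\cA$. For almost every $d$, Proposition~\ref{prop:decon} and positivity give $\tilde g(d,\tilde U)\in g(d,\overline\cU)$ almost surely. Apply this to a countable dense set of such $d$. By continuity and compactness, almost surely the inclusion holds for all $d\in\cD$ at once.

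The map $(d,u)\mapsto(d,g(d,u))$ is an injective immersion on the compact set $\cD\times\overline\cU$, so it embeds a neighborhood of that set. Thus $\tilde g(d,\tilde U)=g(d,\phi(d))$ for a random $C^1$ function $\phi:\cD\to\overline\cU$. It suffices to show that $\phi$ is constant. Its value then has the true conditional law of $U$ given $D$, as in Step~2 of the proof of Theorem~\ref{thm:main}.

Suppose a realization of $\phi$ is not constant. Choose an interior point at which the set $S=\{j:\partial_j\phi\ne0\}$ has the largest possible size. Then $S\ne\emptyset$. On a small open box $O$ around this point, $\partial_j\phi$ is nowhere zero for $j\in S$, and by maximality it is identically zero for $j\notin S$. Let $I=\{i:S\not\subseteq\cA_i\}$, and choose $j(i)\in S\setminus\cA_i$ for each $i\in I$. Then
\begin{equation}\label{eq:flat}
g_i(d,\phi(d))\text{ does not depend on }d_{j(i)},\qquad i\in I.
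\end{equation}
We show that $(S,I)$ is a bottleneck. Steps 2 and 3 use systems of equations specified by finitely many indices and rational exposure vectors. There are countably many such systems, so one null set of $\theta$ serves for all competing models.

\textbf{Step 2 (The outcomes in $I$ depend only on $S$).}
Suppose $i\in I$ and $l\in\cN_i\setminus S$. Choose rational $d,d'\in O$ that differ only in coordinate $j(i)$ and are close enough that $u=\phi(d)$ and $u'=\phi(d')$ are distinct. Replace coordinate $l$ in both vectors by each of $2M+1$ distinct rational values, staying inside $O$. This does not change $\phi$. By \eqref{eq:flat}, we obtain $2M+1$ equations $g_i(d,u)=g_i(d',u')$ in the $2M$ unknowns $(u,u')$, with $u\ne u'$.

Because $l\in\cN_i$, these equations evaluate the polynomial of site $i$ at $4M+2\le k$ distinct points. By Lemma~\ref{lem:sard}, they have no solution for almost every $\theta$. Hence $\cN_i\subseteq S$ for all $i\in I$.

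\textbf{Step 3 (There are at most $M$ such outcomes).}
Suppose $I$ contains a set $I'$ of $M+1$ outcomes. Let $S'=\{j(i):i\in I'\}$, $m=|S'|\le M+1$ and $n=M+2$. Consider product grids $G\subset O$ with $n$ distinct levels in each coordinate in $S'$ and one level in every other coordinate.

Some rational grid makes $\phi$ injective on $G$. To see this, fix two grid positions. They use different levels of some coordinate $j\in S'$. Moving the level used by the first changes its value of $\phi$, with nonzero derivative, and leaves the second unchanged. So the choices of levels for which the two values agree form a closed nowhere dense set. The complement of the finite union of these sets is open and nonempty, and contains a rational choice.

On such a grid, treat the $n^m$ distinct values $\phi(d)$ as unknowns in $\R^M$. For each $i\in I'$, \eqref{eq:flat} gives $n-1$ equations on each of the $n^{m-1}$ grid lines in direction $j(i)$. The number of equations is therefore
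\[
(M+1)(n-1)n^{m-1}=(M+1)^2n^{m-1}>M(M+2)n^{m-1}=Mn^m,
\]
which exceeds the number of scalar unknowns. Each site has its own polynomial, evaluated at $n^m\le k$ distinct points, so Lemma~\ref{lem:sard} applies. For almost every $\theta$ there is no solution. Hence $|I|\le M$, and $(S,I)$ is a bottleneck. This proves (a).

\textbf{Step 4 (Proof of (b)).}
If $I\ne\emptyset$, choose $j\in I$, so that $j\in\cN_j\subseteq S$. Let $v(d,u)$ be the minimum norm solution of
\[
\nabla_ug_i(d,u)^\top v=\mathbf 1\{i=j\},\qquad i\in I.
\]
It is smooth and nonzero near $\cD\times\{u^0\}$, and it depends on $d$ only through $d_S$. If $I=\emptyset$, choose any $j\in S$ and let $v$ be a nonzero constant.

Fix an interior point $d^0$ of $\cD$. Since $g(d^0,\cdot)$ is an immersion, there is a site $l$ for which $w(u)=\nabla_ug_l(d^0,u)^\top v(d^0,u)$ has a constant nonzero sign on a small ball in $\cU$ about $u^0$. Let $\chi\ge0$ be a nonzero smooth function with compact support in that ball, and let $a_\eta(x)=\eta\sin((x-d_j^0)/\eta)$. Define $\phi_d(u)$ by following the vector field $v(d,\cdot)$ from $u$ for time $a_\eta(d_j)\chi(u)$.

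The map $\phi_d$ is the identity off the support of $\chi$. As $\eta\to0$, it tends to the identity in $C^1$ as a function of $u$, uniformly in $d$. For small $\eta$ it is therefore a diffeomorphism of $\cU$. Put
\[
\tilde g(d,u)=g(d,\phi_d(u)),\qquad \tilde U=\phi_D^{-1}(U),\qquad \tilde Y(d)=\tilde g(d,\tilde U)+\varepsilon.
\]
The signal and the observed variables are unchanged, $(D,\tilde U)$ has a positive density, and $\varepsilon$ is independent of $\tilde U$ given $D$. For $i\in I$, the function $\tilde g_i=g_i+\mathbf 1\{i=j\}a_\eta(d_j)\chi(u)$ depends only on exposures in $\cN_i$. For $i\notin I$, the function $\tilde g_i$ depends only on exposures in $\cN_i\cup S\subseteq\cA_i$. So this is an equivalent model with network $\cA$.

At $d^0$, the map $\phi_{d^0}$ is the identity and $\partial_j\phi_d=\chi v$. Since $|\tilde U-U|=O(\eta)$ uniformly,
\[
\partial_j\,\E[\tilde g_l(d,\tilde U)]\big|_{d^0}=\E\bigl[\partial_jg_l(d^0,\tilde U)+\chi(\tilde U)w(\tilde U)\bigr]\longrightarrow\partial_j\,\E[g_l(d,U)]\big|_{d^0}+\E[\chi(U)w(U)]
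\]
as $\eta\to0$. The last term is nonzero. For small $\eta$, the two models therefore disagree about $\PATE(d,d^0)$ for some $d$ near $d^0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:network}]
Since $i\in\cN_i$, every bottleneck has $I\subseteq S$.

(a) Take $\cA=\cN$. If exposure $j$ misses no outcome, then $(\{j\},\emptyset)$ is a bottleneck, and Theorem~\ref{thm:network}(b) applies with a vacuous rank condition. Conversely, let $(S,I)$ be a bottleneck. If some site $l$ lies outside $S$, then $S\subseteq\cN_l$. By symmetry $l\in\cN_i$ for all $i\in S$, which forces $I=\emptyset$, so the exposures in $S$ miss no outcome. If $S$ contains every site, choose $l\notin I$, which is possible because $N>M$. Then $\cN_l$ contains every site, and by symmetry exposure $l$ misses no outcome. So if every exposure misses an outcome, there is no bottleneck and Theorem~\ref{thm:network}(a) applies.

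(b) Let $\cA$ be any network with such a permutation $\omega$, and let $(S,I)$ be a bottleneck. By \eqref{eq:bottle}, $\omega(S)\subseteq I\subseteq S$, so $I=S$. Then $|S|\le M$ and $\cN_i\subseteq S$ for all $i\in S$, contrary to the spillover condition. Theorem~\ref{thm:network}(a) thus identifies the law of $g(\cdot,U)$. This law determines the set of exposures on which $g_i$ depends, and that set equals $\cN_i$ for almost every $\theta$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:est}}

\begin{proof}
Take $(\gamma_h)$ such that any $M$ loadings are linearly independent and Lemma~\ref{lem:whiteley} holds for each of the finitely many systems below. Let $\Gamma$ have rows $\gamma_h^\top$, and put $\Gamma_d=J_d\Gamma$.

\textbf{Step 1 (Population values).}
Off the diagonal, $\operatorname{Cov}(Y\mid D=d)$ equals the rank $M$ matrix $\Gamma_d\operatorname{Cov}(U\mid D=d)\Gamma_d^\top$. Direct substitution shows that Step~I recovers the diagonal of this matrix. The population projector $Q_d$ therefore has the column space of $\Gamma_d$ as its kernel. The vector $\mu^{d'}=\alpha+\Gamma\,\E[U\mid D=d']$ satisfies the population constraint in Step~II and has zero loss. Moreover, $J_d\mu^{d'}=\E[Y(d)\mid D=d']$.

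\textbf{Step 2 (Uniqueness).}
The difference $y$ of two minimizers satisfies $J_dy=\Gamma_dv_d$ for all $d$, for some vectors $v_d$ with $v_{d'}=0$. It suffices to show that $v_d$ is constant in $d$ in every solution of the system $J_dy=\Gamma_dv_d$, $d\in\cD$.

Let $\cP$ group together the exposure vectors at which $v_d$ agrees in every solution, and suppose $|\cP|\ge2$. The solutions are those of \eqref{eq:inc} with $E=\{(h,W):W\in\cP,\ h\in H(W)\}$, and they form a space of dimension greater than $M$. If these equations were independent, the dimension would be $M|\cP|-r(\cP)\le M$, because $M\le\kappa$. So there is a minimal dependent set $E'\subseteq E$, involving $a$ cells and $b$ blocks.

By Lemma~\ref{lem:whiteley} and minimality, $|E'|>a+M(b-1)$. This forces $b\ge2$, and the rank $|E'|-1$ is at least $a+M(b-1)$. The subsystem has $a+Mb$ unknowns, so its only solutions are the $M$-dimensional family in which $v_W$ is the same on all $b$ blocks. This contradicts the definition of $\cP$.

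\textbf{Step 3 (Asymptotics).}
At the population moments, the matrices $C_{AB}$ are invertible, the eigenvalues used in Step~I are separated from the rest, and the quadratic form in Step~II is positive definite on $\{y:J_{d'}y=0\}$. Near these moments, the estimator is therefore a smooth function of the sample averages of $\mathbf 1\{D_t=d\}(1,Y_t,Y_tY_t^\top)$, $d\in\cD$. Its population value is $(\E[Y(d)])_{d\in\cD}$. The central limit theorem and the delta method complete the proof.
\end{proof}

\end{document}
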